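# Augmented Lagrangian methods with unbounded multipliers: CAKKT convergence for analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible limit points of the augmented Lagrangian method are known to satisfy the complementary approximate KKT (CAKKT) condition under a Łojasiewicz-type inequality, provided that the multiplier estimates and the lower-level multipliers are bounded. We remove both bounds for analytic constraints, and more generally for constraints definable in a polynomially bounded o-minimal structure. No constraint qualification is used. Subproblems are solved to approximate stationarity, with lower-level complementarity products tending to zero. When the penalty parameter $\rho_k$ diverges, it suffices that the estimates be $o(\sqrt{\rho_k})$, and this threshold is sharp. We then prove that this growth bound holds by itself on bounded runs of the LANCELOT update, and on bounded runs of the classical unsafeguarded update, with the usual penalty test, whose limit points are all feasible. Counterexamples delimit the hypotheses.

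**Key words.** nonlinear programming, sequential optimality conditions, augmented Lagrangian, safeguards, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 65K05, 14P15

## 1. Introduction.

A nonlinear programming solver stops when its primal-dual iterate passes an approximate optimality test. Andreani, Martínez, and Svaiter [6] observed that the usual approximate KKT (AKKT) test can be passed far from every minimizer. They proposed to require also that each product of a multiplier and its constraint value be small. The resulting CAKKT condition holds at all local minimizers.

Such a test is useful for an algorithm only if the algorithm is known to pass it. Theorem 5.1 of [6] gives this guarantee for the augmented Lagrangian method of [1]. Besides a generalized Łojasiewicz inequality, it needs two bounds. The multiplier estimates must be confined to a fixed box (the safeguard), and the multipliers of the constraints kept in the subproblems (the lower-level constraints) must be bounded.

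These bounds are restrictive in the degenerate situations for which sequential conditions were devised. Consider the problem

$$\text{Minimize } x_1 \ \text{ subject to } \ x_1^2+x_2=0,\quad x_2\ge 0, \tag{1}$$

where the equality is penalized and the bound is kept in the subproblems. The origin is the only feasible point. Asymptotic stationarity there means that the two multipliers satisfy $1+2yx_1\to0$ and $y-z\to0$, so both diverge. Hence the theorem of [6] does not apply, although the lower-level set is a half-plane. Nor does that theorem cover methods whose estimates are allowed to diverge, such as the classical method of multipliers [12, 16, 18] and the LANCELOT scheme [9].

In this paper we remove both bounds. We only ask that the lower-level complementarity products tend to zero, which is part of the desired conclusion. For analytic constraints and a continuously differentiable objective, we prove that feasible limit points satisfy CAKKT, with the multipliers computed by the algorithm, in each of the following cases.

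1. The penalty parameter $\rho_k$ diverges and the estimates are $o(\sqrt{\rho_k})$. This cannot be relaxed to $O(\sqrt{\rho_k})$.
2. The iterates are bounded and the LANCELOT update is used.
3. The iterates are bounded, the classical update is used with the usual penalty test, and all limit points are feasible. Feasibility is automatic if each subproblem solution is at least as good as a fixed feasible point.

The Łojasiewicz inequality alone does not suffice in the third case. We use a stronger property, namely that near a feasible point a short step almost solves the linearized constraints. It implies that one update can barely lengthen a large multiplier vector, whereas the penalty parameter grows by a fixed factor whenever progress stalls. A weak form of the property yields a result that contains [6, Theorem 5.1].

In section 2 we state the algorithm and review earlier work. In section 3 we define the property and prove it for definable constraints. Section 4 contains the convergence theorems. In section 5 we examine the necessity of the hypotheses. Conclusions are given in section 6.

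**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $B(x,\delta)$ is the closed ball.
- $\nabla c$ is the matrix whose columns are the gradients $\nabla c_i$.
- $w_+$ is the componentwise positive part of $w$.

## 2. Preliminaries.

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ \ g(x)\le0,\ \ \underline h(x)=0,\ \ \underline g(x)\le0, \tag{2}$$

where all functions are continuously differentiable on $\mathbb R^n$. The upper-level constraints are collected in $c=(h,g)$, with multipliers in $Y=\mathbb R^m\times\mathbb R^p_+$. The lower-level constraints are collected in $\underline c=(\underline h,\underline g)$, with multipliers in $\underline Y=\mathbb R^{\underline m}\times\mathbb R^{\underline p}_+$. Let $P$ be the projection onto $Y$, and put

$$v(x)=P(c(x))=(h(x),g(x)_+),\qquad \Phi(x)=\|v(x)\|^2 .$$

Then $\nabla\Phi=2\nabla c\,v$, $v^Tc=\|v\|^2$, and

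$$y^Tw\le\|y\|\,\|P(w)\|\quad\text{for all } y\in Y,\ w\in\mathbb R^{m+p}. \tag{3}$$

A feasible point $x^*$ satisfies CAKKT if there are $x^k\to x^*$, $y^k\in Y$, and $z^k\in\underline Y$ such that

$$\nabla f(x^k)+\nabla c(x^k)y^k+\nabla\underline c(x^k)z^k\to0, \tag{4}$$

$$\sum_i|y_i^kc_i(x^k)|+\sum_i|z_i^k\underline c_i(x^k)|\to0. \tag{5}$$

The generalized Łojasiewicz (GL) inequality of [6] holds at a feasible $x^*$ if, near $x^*$,

$$\Phi(x)\le\varphi(x)\|\nabla\Phi(x)\|,\qquad\text{where }\lim_{x\to x^*}\varphi(x)=0. \tag{6}$$

Given an estimate $\bar y^k\in Y$ and $\rho_k>0$, the $k$th subproblem is to minimize

$$L_k(x)=f(x)+\frac1{2\rho_k}\|P(\bar y^k+\rho_kc(x))\|^2 \tag{7}$$

subject to the lower-level constraints. For an approximate solution $x^k$ we write

$$y^k=P(\bar y^k+\rho_kc(x^k)),\qquad W^k=(y^k-\bar y^k)/\rho_k. \tag{8}$$

**Algorithm 2.1.** Let $0\le\varepsilon_k\to0$, $\gamma>1$, $\rho_1>0$, and $\bar y^1\in Y$. For $k=1,2,\dots$, compute $x^k\in\mathbb R^n$ and $z^k\in\underline Y$ such that

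$$\|\nabla f(x^k)+\nabla c(x^k)y^k+\nabla\underline c(x^k)z^k\|\le\varepsilon_k, \tag{9}$$

$$\|\underline h(x^k)\|+\|\underline g(x^k)_+\|\le\varepsilon_k,\qquad\sum_i|z_i^k\underline c_i(x^k)|\le\varepsilon_k. \tag{10}$$

Then apply one of the following rules, the same for all $k$.

*Rule A.* A number $r\in(0,1)$ and a norm $\nu$ are given. If $k=1$ or

$$\nu(W^k)\le r\,\nu(W^{k-1}), \tag{11}$$

choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$. Choose $\bar y^{k+1}\in Y$.

*Rule B.* Numbers $\tau,\alpha,\alpha'>0$ are given, $\rho_1>1$, and $\tau_1=\tau\rho_1^{-\alpha}$. If $\|W^k\|\le\tau_k$, set
$$\bar y^{k+1}=y^k,\qquad\rho_{k+1}=\rho_k,\qquad\tau_{k+1}=\tau_k\rho_k^{-\alpha'}.$$
Otherwise set
$$\bar y^{k+1}=\bar y^k,\qquad\rho_{k+1}=\gamma\rho_k,\qquad\tau_{k+1}=\tau\rho_{k+1}^{-\alpha}.$$

*Remarks.*

- The components of $W^k$ are $h_i(x^k)$ and $\max\{g_j(x^k),-\bar y^k_{m+j}/\rho_k\}$. The latter equals $g_j(x^k)$ if $g_j(x^k)>0$ or $y_{m+j}^k>0$. Therefore
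$$\|v(x^k)\|\le\|W^k\|\qquad\text{and}\qquad y_i^kc_i(x^k)=y_i^kW_i^k\ \text{ for all } i. \tag{12}$$
- Rule A with bounded estimates gives [6, Algorithm 5.1], except for the lower-level test. In [6] one asks that $z_i^k=0$ for inequalities with $\underline c_i(x^k)<-\varepsilon_k$. If $\{z^k\}$ is bounded, the tests of [6] imply (10) with a multiple of $\varepsilon_k$. Thus every run covered by [6, Theorem 5.1] is a run of Algorithm 2.1.
- Conditions (9) and (10) can be met near any local minimizer of the subproblem when $\varepsilon_k>0$, by [6, Theorem 3.3].
- Rule A with $\bar y^{k+1}=y^k$ is the *classical update*. Rule B is the update of Conn, Gould, and Toint [9], written with $W^k$ so as to include inequalities.

Later work on this algorithm has mostly kept the safeguard. For the safeguarded method, sign information on the multipliers was obtained in [2], and the possible limit points were characterized in [4]. Prado, Santos, and Simões [17] introduced a weighted form of CAKKT and showed, by desingularization, that it is equivalent to CAKKT for analytic constraints. Bounded multiplier sequences are derived from error bounds in [5, 13], and from qualification conditions adapted to lower-level sets in [3].

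Less is known without a fixed safeguard. The update of [9] is designed so that $\|\bar y^k\|/\rho_k\to0$ when $\rho_k\to\infty$. Kanzow and Steck [14] showed that the classical update can behave worse than the safeguarded one, and convergence under a regularity condition is proved in [8]. Closest to our growth condition is the elastic safeguard of Birgin, De Marchi, and Mehlitz [7]. It enforces $\|\bar y^k\|^2/\rho_k\to0$ when $\rho_k\to\infty$, and its feasible limit points are shown there to satisfy AKKT. We know of no earlier CAKKT theorem that allows unbounded estimates on nonconvex problems without a constraint qualification.

## 3. Analytic constraints admit short restoration steps.

Fix a set $I$ of indices of lower-level constraints. Later, $I$ will index the unbounded multipliers.

Let $\sigma\in(0,1)$ and $\theta,M>0$. We call $d\in\mathbb R^n$ a *$(\sigma,\theta,M)$-step at $x$* if

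$$\|d\|\le\theta,\qquad\|P(c(x)+\sigma\nabla c(x)^Td)\|\le(1-\sigma)\|v(x)\|, \tag{13}$$

$$z_i\nabla\underline c_i(x)^Td\le M|z_i\underline c_i(x)|\quad\text{for all } z\in\underline Y,\ i\in I. \tag{14}$$

Thus $\sigma d$ removes at least a fraction $\sigma$ of the linearized infeasibility, and it worsens the constraints in $I$ only in proportion to their values. If $v(x)=0$, then $d=0$ is such a step.

**Definition 3.1.** A feasible point $x^*$ has, relative to $I$,

- the *weak restoration property* if for each $\theta$ there are $\delta,M>0$ such that every $x\in B(x^*,\delta)$ has a $(\sigma,\theta,M)$-step, with $\sigma$ depending on $x$;
- the *uniform restoration property* if, in addition, $\sigma$ can be chosen independently of $x$;
- the *full restoration property* if for each $\theta$ and each $\sigma\in(0,1)$ there are $\delta,M>0$ such that every $x\in B(x^*,\delta)$ has a $(\sigma,\theta,M)$-step.

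Each property implies the preceding one. They will be used through the following inequality.

**Lemma 3.2.** *If there is a $(\sigma,\theta,M)$-step at $x$, then, for all $y\in Y$ and $z\in\underline Y$,*

$$y^Tc(x)\le(1-\sigma)\|y\|\|v(x)\|+\sigma\theta\Big\|\nabla c(x)y+\sum_{i\in I}z_i\nabla\underline c_i(x)\Big\|+\sigma M\sum_{i\in I}|z_i\underline c_i(x)|. \tag{15}$$

*Proof.* Omitting the argument $x$, we have

$$y^Tc=y^T(c+\sigma\nabla c^Td)-\sigma d^T\Big(\nabla c\,y+\sum_{i\in I}z_i\nabla\underline c_i\Big)+\sigma\sum_{i\in I}z_i\nabla\underline c_i^Td .$$

Apply (3), (13), and (14). ∎

**Lemma 3.3.** *Let $x^*$ be feasible.*

(a) *For $I=\emptyset$, the weak restoration property at $x^*$ is equivalent to GL.*

(b) *If $h,\underline h$ are affine and $g,\underline g$ are convex, the full restoration property holds at $x^*$ for every $I$.*

*Proof.* (a) Taking $y=v(x)$ in (15) gives $\Phi(x)\le(\theta/2)\|\nabla\Phi(x)\|$ on $B(x^*,\delta)$. As $\theta$ is arbitrary, (6) follows.

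Conversely, (6) gives $\Phi(x)\le(\theta/4)\|\nabla\Phi(x)\|$ near $x^*$. If $v(x)\ne0$, let $d=-\theta\nabla\Phi(x)/\|\nabla\Phi(x)\|$. The derivative of $\sigma\mapsto\|P(c(x)+\sigma\nabla c(x)^Td)\|$ at $0$ is

$$-\frac{\theta\|\nabla\Phi(x)\|}{2\|v(x)\|}\le-2\|v(x)\|.$$

Hence (13) holds for small $\sigma>0$.

(b) Take $d=x^*-x$, $\delta=\theta$, and $M=1$. For every constraint function $\psi$ we have $\nabla\psi(x)^Td\le\psi(x^*)-\psi(x)\le-\psi(x)$, with equalities for equality constraints. This gives (13) and (14). ∎

We now recall some facts from [10]. An o-minimal structure is a family of subsets of the spaces $\mathbb R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. We use the following properties.

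- Sets described by first-order formulas in definable data are definable. In particular, derivatives of definable functions are definable.
- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,t_0)$ is, near $0$, of class $C^1$ and either constant or strictly monotone. Hence it has a limit in $[-\infty,\infty]$ at $0$.

The structure is *polynomially bounded* if each definable real function on a half-line is $O(t^N)$ at infinity for some $N$. The restrictions of all real analytic functions to compact balls are definable in a single polynomially bounded structure.

We call the constraints of (2) *tame* if their restrictions to compact balls are definable in a polynomially bounded structure. Analytic constraints and $C^1$ semialgebraic constraints are tame.

The next proof argues along a definable curve, as is customary for gradient inequalities [15]. Orders of vanishing of analytic constraints also underlie the weighted condition of [17].

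**Theorem 3.4.** *Let $x^*$ be feasible. Assume that the restrictions of $c$ and of $\underline c_i$, $i\in I$, to a ball centered at $x^*$ are definable in an o-minimal structure, which is polynomially bounded if $I\neq\emptyset$. Then $x^*$ has the full restoration property relative to $I$.*

*Proof.* We first note that, for a definable real function $w$,

$$w \text{ bounded near } 0\quad\Longrightarrow\quad\lim_{t\downarrow0}tw'(t)=0. \tag{16}$$

Indeed, the limit exists. If it were nonzero, $w'$ would have constant sign and $|w'(t)|\ge C/t$ near $0$ for some $C>0$, so $w$ would be unbounded.

Suppose that the property fails for some $\sigma$ and $\theta$. Then, for each small $s>0$, some point of $B(x^*,s)$ has no $(\sigma,\theta,1/s)$-step. Select such a point definably in $s$. The value of $\|v\|$ at this point is positive and tends to zero with $s$. It is therefore continuous and strictly increasing for small $s$, and we may use it as a parameter. We obtain a definable $C^1$ curve $x(t)$, $0<t<t_0$, and numbers $M(t)$ such that

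$$\|v(x(t))\|=t,\qquad x(t)\to x^*\ \text{ and }\ M(t)\to\infty\ \text{ as } t\downarrow0,$$

and $x(t)$ has no $(\sigma,\theta,M(t))$-step.

Define $d(t)=-t\,x'(t)/\sigma$. By (16), $d(t)\to0$. With $w_i(t)=c_i(x(t))/t$, the chain rule gives

$$c_i(x(t))+\sigma\nabla c_i(x(t))^Td(t)=tw_i-t(tw_i)'=-t^2w_i'(t).$$

If $w_i$ is bounded near $0$, this is $o(t)$ by (16). Suppose that $w_i$ is unbounded. Since $|w_i|\le1$ for equalities and $w_i\le1$ for inequalities, $i$ indexes an inequality and $w_i\to-\infty$. Then $w_i'\ge0$ near $0$, so the displayed quantity is nonpositive and is annihilated by $P$. Consequently

$$\|P(c(x(t))+\sigma\nabla c(x(t))^Td(t))\|=o(t),$$

and (13) holds for small $t$.

Now let $i\in I$ and $\psi(t)=\underline c_i(x(t))$, so that $\nabla\underline c_i(x(t))^Td(t)=-t\psi'(t)/\sigma$. If $\psi$ vanishes identically near $0$, (14) is trivial. Otherwise $\psi\ne0$ near $0$, and $t\psi'/\psi$ has a limit $\ell\in[-\infty,\infty]$.

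If $\ell=-\infty$, integration shows that $\psi$ is unbounded, which is false. If $\ell=+\infty$, integration gives $\psi(t)=O(t^N)$ for every $N$. Then $1/\psi(1/t)$ grows faster than every power, contrary to polynomial boundedness. Hence $|t\psi'|\le(|\ell|+1)|\psi|$ near $0$, and (14) holds with $M(t)$ for small $t$.

Thus $d(t)$ is a $(\sigma,\theta,M(t))$-step at $x(t)$ for small $t$, a contradiction. ∎

## 4. Convergence to CAKKT points with unbounded multipliers.

In this section we fix a run of Algorithm 2.1. The restoration properties refer to

$$I=\{i:\{z_i^k\}\text{ is unbounded}\}.$$

Suppose that $x^k\to x^*$ along an infinite set $K$ and that $x^*$ is feasible. Our goal is

$$\lim_{k\in K}\|y^k\|\,\|W^k\|=0. \tag{17}$$

By (9), (10), and (12), this implies (4) and (5) along $K$. So (17) says that $x^*$ satisfies CAKKT with the computed multipliers.

Some results need a mild restriction on the estimates: for some $R\ge0$,

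$$\|\bar y^{k+1}\|\le\max\{R,\|\bar y^k\|,\|y^k\|\}\quad\text{for all } k. \tag{18}$$

This holds for bounded estimates, for the classical update, and for Rule B. Under (18) we define

$$U=\{k:\|\bar y^{k+1}\|>\max\{R,\|\bar y^k\|\}\},\qquad A_k=\max\{R,\|\bar y^1\|,\dots,\|\bar y^k\|\}.$$

Then $A_{k+1}=A_k$ for $k\notin U$, and for all $k$,

$$A_{k+1}\le\max\{A_k,\|y^k\|\}\le A_k+\rho_k\|W^k\|. \tag{19}$$

**Lemma 4.1.** *If* (18) *holds and $\{\rho_k\}$ is bounded, then $W^k\to0$ and the sequences $\{\bar y^k\}$, $\{y^k\}$ are bounded. In particular, all limit points are feasible and* (17) *holds.*

*Proof.* The penalty parameter is forced to increase only finitely often. So, for large $k$, either (11) holds (Rule A), or $\|W^k\|\le\tau_k$ and $\tau_{k+1}\le\rho_1^{-\alpha'}\tau_k$ (Rule B). In both cases $\sum_k\|W^k\|<\infty$. Boundedness follows from (19), and feasibility from (10) and (12). ∎

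Define

$$G_k=\Big\|\nabla c(x^k)y^k+\sum_{i\in I}z_i^k\nabla\underline c_i(x^k)\Big\|.$$

By (9) and the definition of $I$, the sequence $\{G_k\}$ is bounded along every bounded subsequence of $\{x^k\}$. The following estimate is the key to this section.

**Lemma 4.2.** *If there is a $(\sigma,\theta,M)$-step at $x^k$, then*

$$\|y^k\|^2\le\frac{\|\bar y^k\|^2}{\sigma(2-\sigma)}+2\rho_k(\theta G_k+M\varepsilon_k). \tag{20}$$

*Proof.* Put $E=\theta G_k+M\varepsilon_k$ and omit the index $k$. By (10), (12), and (15),

$$y^TW\le(1-\sigma)\|y\|\|W\|+\sigma E.$$

Since $\bar y=y-\rho W$,

$$\begin{aligned}\|\bar y\|^2&\ge\|y\|^2-2(1-\sigma)\|y\|\,\rho\|W\|+\rho^2\|W\|^2-2\sigma\rho E\\&\ge\big(1-(1-\sigma)^2\big)\|y\|^2-2\sigma\rho E.\end{aligned}$$

Divide by $1-(1-\sigma)^2=\sigma(2-\sigma)$ and use $2-\sigma\ge1$. ∎

**Theorem 4.3.** *Assume that $\rho_k\to\infty$ and that $x^k\to x^*$ along $K$, with $x^*$ feasible. Suppose that one of the following holds.*

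(a) *$x^*$ has the weak restoration property and $\{\bar y^k\}_{k\in K}$ is bounded.*

(b) *$x^*$ has the uniform restoration property and $\lim_{k\in K}\|\bar y^k\|^2/\rho_k=0$.*

*Then $\lim_{k\in K}\|y^k\|^2/\rho_k=0$ and* (17) *holds. In particular, $x^*$ satisfies CAKKT.*

*Proof.* All limits are taken along $K$. By (8),

$$\|y^k\|\|W^k\|\le\|y^k\|(\|y^k\|+\|\bar y^k\|)/\rho_k,$$

so it suffices to prove the first assertion.

In case (b), let $G$ bound $G_k$ on $K$. Given $\theta$, apply (20) with the corresponding $\sigma$ and $M$. We get $\limsup\|y^k\|^2/\rho_k\le2\theta G$, and $\theta$ is arbitrary.

In case (a) we follow the argument of [6]. Since $P$ is nonexpansive and positively homogeneous, $\|y^k-\rho_kv(x^k)\|\le\|\bar y^k\|$. Hence the norm defining $G_k$ remains bounded on $K$, say by $G'$, when $y^k$ is replaced by $\rho_kv(x^k)$. Given $\theta$, apply (15) with $y=\rho_kv(x^k)$ and $z=z^k$. After cancelling $\sigma$, we obtain for large $k$

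$$\rho_k\|v(x^k)\|^2\le\theta G'+M\varepsilon_k.$$

Thus $\rho_k\|v(x^k)\|^2\to0$, and $\|y^k\|\le\|\bar y^k\|+\rho_k\|v(x^k)\|=o(\sqrt{\rho_k})$. ∎

By Lemma 3.3(a), Theorem 5.1 of [6] is case (a) with $I=\emptyset$, together with Lemma 4.1. For tame constraints, Theorem 3.4 makes both restoration hypotheses automatic, whatever the lower-level multipliers do. In particular, for tame constraints, the feasible limit points of the elastically safeguarded method of [7] satisfy CAKKT.

We now show that the growth condition in (b) need not be enforced. The next lemma uses only the updating rules.

**Lemma 4.4.** *Assume that* (18) *holds and $\rho_k\to\infty$. Let $\beta>0$. Suppose that, for each $\eta>0$,*

$$\|y^k\|\le(1+\eta)\|\bar y^k\|+\eta\rho_k^\beta\quad\text{for all sufficiently large } k\in U. \tag{21}$$

*Then $\|\bar y^k\|/\rho_k^\beta\to0$.*

*Proof.* Define $k_1=1$ and $k_{s+1}=\min\{k:\rho_k\ge\gamma\rho_{k_s}\}$. We call $\{k_s,\dots,k_{s+1}-1\}$ the $s$th block. On it, $\rho_{k_s}\le\rho_k<\gamma\rho_{k_s}$. Put $b_s=(\gamma\rho_{k_s})^\beta$. We claim that, for each $\xi>0$ and all large $s$,

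$$A_{k_{s+1}}+b_s\le(1+\xi)(A_{k_s}+b_s). \tag{22}$$

Let $\eta\in(0,1)$ and an integer $J\ge1$ be given; they will be chosen in terms of $\xi$. Take $s$ so large that (21) applies on the block, and write $T_k=A_k+b_s$. By (19) and (21), every $k$ in the block satisfies both

$$T_{k+1}\le(1+\eta)T_k\qquad\text{and}\qquad T_{k+1}\le T_k+\rho_k\|W^k\|. \tag{23}$$

Moreover, $T_{k+1}=T_k$ if $k\notin U$.

Consider Rule A. If the block does not meet $U$, (22) is trivial. Otherwise let $j$ be its first element in $U$. Then $T_j=T_{k_s}$, and (21) gives

$$\rho_j\|W^j\|\le\|y^j\|+\|\bar y^j\|\le3T_j .$$

If $j<k\le k_{s+1}-2$, then $\rho_{k+1}<\gamma\rho_k$, so (11) holds at $k$. By equivalence of norms, there is a constant $C$, depending only on $\nu$, such that

$$\rho_k\|W^k\|\le3\gamma Cr^{k-j}T_j\quad\text{for } j\le k\le k_{s+1}-2.$$

Use the first bound in (23) for the first $J$ indices starting at $j$ and for the last index of the block. Use the second bound for the remaining indices. This yields

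$$T_{k_{s+1}}\le(1+\eta)\Big[(1+\eta)^J+\frac{3\gamma Cr^J}{1-r}\Big]T_{k_s}.$$

Choosing first $J$ large and then $\eta$ small proves (22).

Consider Rule B. On the block, $\rho_k$ equals a constant $\varrho$. If $k=k_s+i$ belongs to the block and to $U$, then $\|W^k\|\le\tau\varrho^{-\alpha-i\alpha'}$. Choose $J\ge1/\alpha'$, and take $s$ so large that $\varrho^{\alpha'}\ge2$. Use the first bound in (23) for $i<J$ and the second for $i\ge J$. Then

$$T_{k_{s+1}}\le(1+\eta)^JT_{k_s}+\sum_{i\ge J}\tau\varrho^{1-\alpha-i\alpha'}\le(1+\eta)^JT_{k_s}+2\tau .$$

Since $T_{k_s}\ge b_s\to\infty$, a small $\eta$ again gives (22).

Finally, let $q_s=A_{k_s}/\rho_{k_s}^\beta$. Since $\rho_{k_{s+1}}^\beta\ge b_s$, (22) implies

$$q_{s+1}\le(1+\xi)\gamma^{-\beta}q_s+\xi\quad\text{for large } s.$$

If $1+\xi<\gamma^\beta$, then $\limsup q_s\le\xi/(1-(1+\xi)\gamma^{-\beta})$. Letting $\xi\downarrow0$ gives $q_s\to0$. For $k$ in the $s$th block, with $s$ large, (22) also gives

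$$\|\bar y^k\|/\rho_k^\beta\le A_{k_{s+1}}/\rho_{k_s}^\beta\le(1+\xi)q_s+\xi\gamma^\beta.$$

As $\xi$ is arbitrary, the result follows. ∎

**Theorem 4.5.** *Assume that* (18) *holds, that $\{x^k\}_{k\in U}$ is bounded, and that each limit point of this subsequence is feasible and has the full restoration property. Then either $\{\rho_k\}$ and $\{y^k\}$ are bounded, or $\rho_k\to\infty$ and*

$$\|\bar y^k\|^2/\rho_k\to0 .$$

*Moreover, let $x^*$ be any feasible limit point of $\{x^k\}$ that has the uniform restoration property. Then* (17) *holds along every subsequence converging to $x^*$, and $x^*$ satisfies CAKKT.*

*Proof.* By Lemma 4.1 we may assume that $\rho_k\to\infty$. We verify (21) with $\beta=1/2$.

Suppose that (21) fails for some $\eta$. Then its inequality is violated on an infinite set $K'\subset U$ along which $x^k$ converges. The limit is feasible and has the full restoration property. Let $G$ bound $G_k$ on $K'$. Choose $\sigma\in(0,1)$ and $\theta>0$ such that

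$$\sigma(2-\sigma)\ge(1+\eta)^{-2},\qquad4\theta G\le\eta^2 .$$

For some $M$, there is a $(\sigma,\theta,M)$-step at $x^k$ for all large $k\in K'$. Also $4M\varepsilon_k\le\eta^2$ for large $k$. Then (20) gives

$$\|y^k\|^2\le(1+\eta)^2\|\bar y^k\|^2+\eta^2\rho_k,$$

which contradicts the choice of $K'$.

Thus Lemma 4.4 yields $\|\bar y^k\|^2/\rho_k\to0$. The remaining assertions follow from Theorem 4.3(b). ∎

The restoration hypotheses disappear in the following consequence. Comparison with a feasible point, as in case (c), is a known device; see, for example, [11].

**Corollary 4.6.** *Assume that the constraints of* (2) *are tame (for example, analytic), or convex as in Lemma* 3.3(b). *Let $\{x^k\}$ be a bounded sequence generated by Algorithm* 2.1. *Every feasible limit point satisfies CAKKT, with the computed multipliers, in each of the following cases.*

(a) *Rule B is used.*

(b) *The classical update is used and all limit points are feasible.*

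(c) *The classical update is used and there is a feasible $\hat x$ such that $L_k(x^k)\le L_k(\hat x)$ for all $k$. In this case all limit points are feasible.*

*Proof.* By Theorem 3.4 or Lemma 3.3(b), every feasible point has the full restoration property. In view of Theorem 4.5 and Lemma 4.1, it suffices to show that the limit points of $\{x^k\}_{k\in U}$ are feasible when $\rho_k\to\infty$. In case (b) this is assumed.

In case (a), $\|W^k\|\le\tau_k\le\tau\rho_k^{-\alpha}$ for $k\in U$. Feasibility follows from (10) and (12).

In case (c), $\|P(\bar y^k+\rho_kc(\hat x))\|\le\|\bar y^k\|$ because $\hat x$ is feasible. Since $\{f(x^k)\}$ is bounded, (7) gives

$$\|y^k\|^2\le\|\bar y^k\|^2+C\rho_k$$

for some constant $C$. Hence (21) holds with $\beta=1$, and Lemma 4.4 gives $\|\bar y^k\|/\rho_k\to0$. The same display then gives $\|y^k\|/\rho_k\to0$, so $W^k\to0$. By (10) and (12), all limit points are feasible. ∎

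*Remark.* By (12), property (17) also gives $\|y^k\|\|v(x^k)\|\to0$. For bounded estimates this is implicit in the proof in [6]. It excludes some CAKKT points. Consider the example of [6],

$$\text{Minimize } (x_2-2)^2/2\ \text{ subject to }\ x_1=0,\ \ x_1x_2=0, \tag{24}$$

with both constraints in the upper level. The origin satisfies CAKKT, with $x^k=(1/k,0)$ and $y^k=(0,2k)$. However, (4) requires $x_2^k-2+y_2^kx_1^k\to0$. Together with $\|y^k\|\|v(x^k)\|\to0$, this leaves only the solution $(0,2)$.

## 5. Sharpness of the hypotheses.

We first show that, for equality constraints, the uniform restoration property is exactly what is needed for the conclusion of Theorem 4.3(b).

**Theorem 5.1.** *Assume that $c=h$, that there are no lower-level constraints, and that $h(x^*)=0$. If $x^*$ does not have the uniform restoration property, there are a linear objective and a run with Rule A such that*

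$$x^k\to x^*,\qquad\rho_k\to\infty,\qquad\|\bar y^k\|^2/\rho_k\to0,\qquad(y^k)^Th(x^k)\to1 .$$

*Proof.* For some $\theta>0$ there are points $x^k\to x^*$ at which no $d$ satisfies (13) with $\sigma_k=1/(k+1)$. Write $h^k=h(x^k)$, which is nonzero. The compact convex set $\{h^k+\sigma_k\nabla h(x^k)^Td:\|d\|\le\theta\}$ does not meet $B(0,(1-\sigma_k)\|h^k\|)$. By separation, there is a unit vector $u^k$ such that

$$(u^k)^Th^k-\sigma_k\theta\|\nabla h(x^k)u^k\|>(1-\sigma_k)\|h^k\|.$$

It follows that $\|\nabla h(x^k)u^k\|\le\|h^k\|/\theta$ and $u^k-h^k/\|h^k\|\to0$. Define

$$\rho_k=\|h^k\|^{-2},\qquad y^k=u^k/\|h^k\|,\qquad\bar y^k=y^k-\rho_kh^k=\sqrt{\rho_k}\,\big(u^k-h^k/\|h^k\|\big).$$

Passing to a subsequence, we may assume that $\rho_{k+1}\ge\gamma\rho_k$ and that the bounded sequence $\nabla h(x^k)y^k$ converges to a vector $-a$. Take $f(x)=a^Tx$ and $\varepsilon_k=\|a+\nabla h(x^k)y^k\|$. This is a run with the stated properties. ∎

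Theorem 5.1 concerns the computed multipliers. In the following examples the limit point fails CAKKT for every choice of sequences. In all of them, the left-hand side of (9) is zero.

The first four use the objective of (24), or a positive multiple of it, and the point $x^*=(0,1)$. Each constraint function either is independent of $x_2$ or has the form $x_2\psi(x_1)$. For any sequence tending to $x^*$, the second component of (4) forces the sum of the multiplier-constraint products of the latter kind to have a positive limit. Hence $x^*$ is not a CAKKT point. In the first three examples, $t_k=\gamma^{-k/2}$, $x^k=(t_k,1)$, and Rule A is used.

**Counterexample 1: the square root.** Multiply the objective of (24) by $\omega>0$. Take $\rho_k=\omega/t_k^2$ and $\bar y^k=(-2\omega/t_k,0)$. Then $y^k=(-\omega/t_k,\omega/t_k)$, and the gradient of the Lagrangian vanishes at $x^k$. Here $\|\bar y^k\|=2\sqrt{\omega\rho_k}$. Thus Theorem 4.3(b) fails for estimates of order $\sqrt{\rho_k}$, even with polynomial data and an arbitrarily small constant.

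**Counterexample 2: the lower-level products.** Penalize $x_1x_2=0$ and keep $-x_1\le0$ in the lower level. Take $\bar y^k=0$, $\rho_k=t_k^{-2}$, and $z^k=1/t_k$. Then $y^k=1/t_k$ and the gradient of the Lagrangian vanishes. With $\varepsilon_k=t_k$, this is a valid run of [6, Algorithm 5.1], but the lower-level product has modulus $1$. So the last test in (10) cannot be replaced by the test of [6], even for a single bound.

**Counterexample 3: polynomial boundedness.** Replace the bound in the previous example by the equality $e^{-1/x_1^2}=0$, where the function is extended by zero. It is smooth and definable in the o-minimal structure generated by the exponential [10]. With $z^k=-t_k^2e^{1/t_k^2}/2$, the gradient of the Lagrangian vanishes and the lower-level product has modulus $t_k^2/2$. Now (10) holds with tolerances tending to zero. Hence polynomial boundedness cannot be omitted from Theorem 3.4 when $I\neq\emptyset$.

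**Counterexample 4: GL does not suffice for the classical update.** Identify $\mathbb R^2$ with $\mathbb C$, so that the inner product of $a$ and $b$ is $\operatorname{Re}(a\bar b)$. Let $\kappa\in(1,4)$ solve $\kappa\log\kappa=3\pi/2$. Consider the two real constraints

$$h(x)=x_2\,(x_1^4)^{1+\mathrm i\kappa}=0,$$

with $h=0$ when $x_1=0$. The map $h$ is of class $C^3$. Since $\Phi=x_1^8x_2^2$ is a polynomial, GL holds. Put

$$t_k=\kappa^{-k},\qquad x^k=(t_k^{1/4},1),\qquad y^k=(1-\mathrm i/\kappa)\,t_k^{-1+\mathrm i\kappa},\qquad\rho_k=(1+\kappa^{-2})\,t_k^{-2}.$$

At $x^k$ we have $\partial_2h=h=t_k^{1+\mathrm i\kappa}$ and $\partial_1h=4(1+\mathrm i\kappa)h/x_1^k$. The inner product of $y^k$ with $\partial_2h$ is $1$. Its inner product with $\partial_1h$ is $0$, because $\operatorname{Re}[(1-\mathrm i/\kappa)(1-\mathrm i\kappa)]=0$. So the gradient of the Lagrangian vanishes.

Since $\kappa^{\mathrm i\kappa}=-\mathrm i$, we have $y^{k-1}=-\mathrm i\,y^k/\kappa$. Therefore

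$$y^k-y^{k-1}=(1+\mathrm i/\kappa)y^k=\rho_kh(x^k).$$

This is a run of the classical update with $\bar y^1=y^0$, $\gamma=\kappa^2$, and $r=1/4$. The Euclidean test (11) fails for all $k\ge2$, because $\|W^k\|/\|W^{k-1}\|=1/\kappa>r$. The whole sequence converges to the feasible non-CAKKT point $x^*$.

**Counterexample 5: infeasible limit points.** We show that feasibility of all limit points cannot be omitted from Corollary 4.6(b). Let $u(\phi)=(\cos\phi,\sin\phi)$, $u^\perp(\phi)=(-\sin\phi,\cos\phi)$, and $w=u^\perp(\pi/4)$. On $\mathbb R^3$ consider the analytic data

$$f(x)=-x_2\cos^2x_3,\qquad h(x)=x_1\cos^2x_3\;u(x_2)+\sin^2x_3\;w .$$

At $\tilde x=(0,0,\pi/2)$ we have $\nabla f=0$, $\nabla h=0$, and $h=w$. So $\tilde x$ is stationary for every subproblem.

There is a second stationary point if $\bar y=a\,u^\perp(\vartheta)$ with $a>0$ and $2\rho\le a^2$. Choose $\phi\in[-\pi/4,0)$ with $\sin2\phi=-2\rho/a^2$, and put

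$$x=\big(1/(a\cos\phi),\ \vartheta+\phi,\ 0\big). \tag{25}$$

Then $y=\bar y+\rho x_1u(x_2)$ satisfies $y^Tu(x_2)=a\sin\phi+\rho x_1=0$ and $x_1y^Tu^\perp(x_2)=1$. The derivatives with respect to $x_3$ vanish, so $x$ is stationary. Also $\|h(x)\|\le\sqrt2/a$.

Run the classical update from $\bar y^1=0$, with $\rho_{2j-1}=R_j:=2^{j+1}$ and $\rho_{2j}=2R_j$. Take $\tilde x$ at odd iterations and (25) at even ones. We claim that

$$\|\bar y^{2j}-(R_1+\dots+R_j)w\|\le3(j-1).$$

This is clear for $j=1$. If it holds for $j$, then $a=\|\bar y^{2j}\|\ge R_j$, so $2\rho_{2j}\le a^2$ and (25) is available. Iteration $2j$ changes the multiplier by at most $2\sqrt2<3$, and iteration $2j+1$ adds $R_{j+1}w$. This proves the claim.

The infeasibility is $1$ at odd iterations and less than $1/2$ at even ones. Hence the run obeys Rule A with $r=1/2$ and $\gamma=2$. By the claim, we may take $\vartheta\to\pi/4$, while $a\to\infty$ and $\phi\to0$. Thus $x^{2j}$ tends to the feasible point $x^*=(0,\pi/4,0)$.

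Finally, consider any sequence $(x,y)$ with $x\to x^*$ that satisfies (4). The first two components of (4) give $y^Tu(x_2)\to0$ and $x_1y^Tu^\perp(x_2)\to1$, so $x_1y\to w$. The third component is

$$\sin(2x_3)\,\big[x_2-x_1y^Tu(x_2)+y^Tw\big]\to0,$$

which forces $x_3/x_1\to0$. Hence $h(x)/x_1\to u(\pi/4)$ and $y_2h_2(x)\to1/2$. So $x^*$ is not a CAKKT point.

## 6. Conclusions.

For analytic constraints, the CAKKT stopping test is justified for augmented Lagrangian methods without a fixed safeguard and without a bound on the lower-level multipliers. The quantity to control is $\|\bar y^k\|^2/\rho_k$. On bounded runs, the LANCELOT update controls it automatically, and the classical update does so when all limit points are feasible.

Two practical points follow. The subproblem solver should test the lower-level complementarity products, even when the lower-level constraints are simple bounds. Also, the classical update can lose the CAKKT property by accumulating multipliers at infeasible points, which Rule B prevents.

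Some questions are left open. We have not studied infeasible limit points. The necessity result of Theorem 5.1 covers only equality constraints. Finally, our counterexamples use stationary points of the subproblems, and we do not know how far the hypotheses can be weakened when the subproblem solutions are local minimizers.
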